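# Tight Depth and Size Bounds for Multicalibration through Loss Minimization over Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ding, Ngo and Wu (2025) post-process a predictor by one squared-loss minimization over an ensemble of depth-two trees. They prove that the result is multicalibrated if the loss *saturates*. For neural networks, tuning the model size removes the need for such an assumption. We determine whether tuning does the same for tree ensembles, for the population squared loss on worst-case instances.

With unrestricted leaf values and unlimited trees, no depth suffices: there are $k$ groups on which the multicalibration error stays constant at every depth up to $\Omega(k)$. If the minimization is constrained to $[0,1]$-valued predictors, some depth always gives error $\alpha$ after discretization, and in the worst case the first such depth is $(1/\alpha)^{\Theta(1/\alpha^2)}$. The corresponding number of splits is $\exp\big((1/\alpha)^{\Theta(1/\alpha^2)}\big)$ with the constraint, and a tower of height $\Theta(1/\alpha^2)$ without it. The lower bounds hold for every sufficiently accurate minimizer and every monotone discretization. We also show that saturation can fail for calibrated, arbitrarily accurate base predictors.

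## 1 Introduction

Multicalibration (Hébert-Johnson et al., 2018) asks that a predictor $f$ be unbiased on each group $g$ of a family $\mathcal G$, conditionally on its own output:
$$\mathbb E[(y-f(x))\,g(x)\mid f(x)]\approx 0 .$$
The usual algorithms alternate between finding a violation and repairing it. Jin et al. (2025) replace this loop with a single regression. They add to a base predictor $f_0$ the best ensemble of depth-two trees that split on $f_0$ and on the groups. Their guarantee is an error of $\sqrt{\epsilon_{loss}+\epsilon_{round}}$. Here $\epsilon_{round}$ is the loss due to rounding, and $\epsilon_{loss}$ is the loss that a second run would remove.

They assume that $\epsilon_{loss}$ is small. Their counterexample to this assumption has three groups and a constant $f_0$, and it disappears at depth three. This suggests two ways to remove the assumption. One is to tune the depth or size of the ensemble, which works for neural networks (Błasiok et al., 2024). The other, which Jin et al. leave as future work, is to bound $\epsilon_{loss}$ in terms of $f_0$.

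**Our results and contributions.** We determine how far tuning must go before the population loss minimizer has an $\alpha$-multicalibrated discretization. The answer depends on whether the minimization is *free*, as in Jin et al., or *constrained* to predictors with values in $[0,1]$.

| | First good depth (size unlimited) | First good size (depth unlimited) |
|---|---|---|
| Free | no bound in terms of $\alpha$ | tower of height $\Theta(1/\alpha^2)$ |
| Constrained | $(1/\alpha)^{\Theta(1/\alpha^2)}$ | $\exp\big((1/\alpha)^{\Theta(1/\alpha^2)}\big)$ |

*Table 1: Worst case over all instances, for $\alpha$ below an absolute constant. Size is the total number of splits.*

- One construction gives all four lower bounds (Theorem 4.8). It covers approximate minimizers and every monotone discretization, even one chosen after training. The bounds in the size column persist when depth and size are tuned together.
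- The three finite entries have matching upper bounds that need no saturation assumption (Theorem 5.3). The match includes the logarithmic factor in the exponent $\alpha^{-2}\log(1/\alpha)$.
- An accurate base predictor gives only the trivial bound on $\epsilon_{loss}$, up to a constant (Theorem 4.9). For any law on $[\gamma,1-\gamma]$, there is an instance in which $f_0$ has that law, is calibrated, and is always within $\gamma$ of the label. Yet the algorithm of Jin et al. has $\epsilon_{loss}=\Omega(\gamma^2)$.

## 2 Related works

**Multicalibration and loss minimization.** The closest work, besides Jin et al. (2025), is Błasiok et al. (2024). For groups computed by networks of size $s$, they show that loss-minimizing networks are $\alpha$-multicalibrated at all but $O(s/\alpha^2)$ sizes. They also show that the analogous count is tight for juntas. Our upper bounds use their pigeonhole argument. Błasiok et al. (2023) characterize smooth calibration through the gain from post-processing. Gopalan et al. (2023) show that single-index models cannot always be calibrated and multiaccurate.

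**Algorithms with several rounds.** Globus-Harris et al. (2023) repeat regression on level sets. Tax et al. (2025) instead feed each prediction back as a feature, and Haimovich et al. (2026) and Globus-Harris and Livni Navon (2026) analyze this scheme. These analyses need only polynomially many rounds. Table 1 gives the cost of replacing the rounds with one larger ensemble.

**Lower bounds.** Collina et al. (2026a,b) prove online and sample complexity lower bounds for multicalibration. Our bounds hold with unlimited data, and they use several tools from Boolean complexity. Lemma 4.1 adapts the dual polynomials of Špalek (2008) and Bun and Thaler (2015). Lemma 4.2 is a standard counting argument. Lemma 4.4 combines symmetrization (Minsky and Papert, 1969) with a variant of the degree-to-size lifting of Krause and Pudlák (1997). Forcing an energy-increment argument to use all of its steps is in the spirit of Gowers (1997).

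## 3 Preliminaries

An *instance* consists of a distribution on $\mathcal X\times[0,1]$, a base predictor $f_0:\mathcal X\to[0,1]$, and a finite family $\mathcal G$ of groups $g:\mathcal X\to\{0,1\}$. Norms are taken under this distribution, with $\|\cdot\|=\|\cdot\|_2$. The loss is $\ell(f)=\|f-y\|^2$. Logarithms are to base two, and $\log^*$ is the iterated logarithm.

**Definition 3.1 (Multicalibration Error).** For bounded $f:\mathcal X\to\mathbb R$,
$$\mathrm{MC}(f)=\max_{g\in\mathcal G}\ \sup_{\phi:\mathbb R\to[-1,1]}\mathbb E[(y-f)\,g\,\phi(f)],$$
where $\phi$ is measurable. For $f$ of finite range, this is the $\ell_1$ error used by Jin et al. A *discretization* of $f$ is a predictor $\psi(f)$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing and has finite range.

**Definition 3.2 (Ensembles).** A *split* is a test $f_0(x)\ge v$ or $g(x)=1$. An *ensemble* is a finite sum of decision trees with such splits and real leaf values. We write $\mathcal E(N,d)$ for the ensembles with at most $N$ splits in total and depth at most $d$, where $0\le N\le\infty$ and $1\le d\le\infty$. The *budget* $(N,d)$ has *capacity*
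$$\kappa=\min\{d,\log N\}.$$

The *free* problem minimizes $\ell$ over $f_0+\mathcal E(N,d)$. The *constrained* problem minimizes it over the members of this class that map $\mathcal X$ into $[0,1]$. In either problem, an *$\eta$-minimizer* is a feasible $f$ whose loss is within $\eta$ of the infimum.

**Definition 3.3 (Good Budget).** A budget is *$\alpha$-good* for an instance if, for some $\eta>0$, every $\eta$-minimizer has a discretization with multicalibration error at most $\alpha$.

Finally, $\epsilon_{loss}(f)$ is the supremum of $\ell(f)-\ell(f+h)$ over sums $h$ of depth-two trees that split once on $f$ and once on a group.

## 4 Lower Bounds for Loss Minimization over Tree Ensembles

Our label is $f_0$ plus a random walk with small steps. The steps alternate between an odd integer $Z_t$ and a sign that can be read from the position of the walk modulo 4. An ensemble can afford $Z_t$ long before it can correlate with that sign. An auditor, who sees the prediction, reads the sign at once.

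When the budget is large enough to pay for the sign, it also pays for $Z_{t+1}$, and this opens a new violation. To cover the budgets at which a step is only partly affordable, we run many staggered copies of the walk.

### 4.1 Building blocks

For odd $s$, let $\chi(s)=\sin(\pi s/2)\in\{\pm1\}$.

**Lemma 4.1.** *For each integer $\rho\ge2$ there is a symmetric random odd integer $S$ with $|S|\le6\rho-3$ and $\|S\|_4\le8$, such that $\mathbb E[\chi(S)p(S)]=0$ for every polynomial $p$ of degree at most $\rho$.*

The proof uses the weights of a divided difference. All lemmas of this section are proved in Appendix A.

**Lemma 4.2.** *For each sufficiently large $a$ there is a function $\mu_a:\{0,1\}^a\to\{\pm1\}$ with mean zero and the following property. For every ensemble $h$ on these $a$ bits with capacity at most $a/20$, and every $v\in\mathbb R$,*
$$\big|\mathbb E_w[\mu_a(w)\mathbb I\{h(w)>v\}]\big|\le2^{-a/4},$$
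*where $w$ is uniform.*

A random function has this property.

A *block* with parameters $(\rho,a)$ is generated as follows, with $n=6\rho-3$.

1. Draw $S$ as in Lemma 4.1. Then draw $z\in\{\pm1\}^n$ uniformly subject to $\sum_i z_i=S$.
2. Draw a matrix $\xi\in\{\pm1\}^{n\times a}$ uniformly subject to each row $i$ having product $z_i$.
3. For each entry $\xi_{il}$, apply an independent uniform permutation to the triple $(\xi_{il},+1,-1)$.
4. If $a>1$, draw an independent uniform *key* $w\in\{0,1\}^a$.

The *output* of the block is $\mu_a(w)S$, or $S$ if $a=1$. Its *visible bits* are the permuted triples and the key. There are at most $19\rho a$ of them.

### 4.2 The instance

Let $C$ be a sufficiently large absolute integer, and let $\Lambda=2^{10C}$. In Lemmas 4.3–4.7 and their proofs, constants hidden by $O(\cdot)$ do not depend on $C$.

A *schedule* is a sequence of integers $q_1,\dots,q_T$ with $q_1\ge10C$, whose ratios $\rho_t=q_t/q_{t-1}$ are integers satisfying
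$$\Lambda\le\rho_t\le2^{q_{t-1}}.$$
For a *level* $t\in[T]$ and a *track* $e\in[C]$, put $b=(t-1)C+e$ and $r_b=2^{10e}q_t$. Then $r_{b+1}\ge1024\,r_b$. Block $b$ has parameters $(r_b,1)$ if $t=1$, and $(\rho_t,r_{b-C})$ otherwise. In both cases the product of its parameters is $r_b$.

Fix $\gamma\in(0,1/2]$ and a law $P$ on $[\gamma,1-\gamma]$. Set
$$B=\sqrt{CT},\qquad \delta=\frac{\gamma}{4B},\qquad M=40\Lambda q_1 .$$

**Points.** A point has a track variable $K$, which equals $0$ with probability $1/2$ and is otherwise uniform on $[C]$. Given any $K\ne0$, the value $f_0$ has law $P$. Independently of $(K,f_0)$, the point contains $CT$ independent blocks and independent uniform signs $\sigma_1,\dots,\sigma_T,\tau_1,\dots,\tau_M$.

**Label.** When $K\neq0$, let $Z_t$ be the output of block $(t-1)C+K$. Starting from $W_0=0$, define
$$A_t=\mathbb I\Big\{\max_{i<t}|W_i|\le B\Big\},\qquad X_t=\prod_{i\le t}\chi(Z_i),$$
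$$U_t=A_tZ_t,\qquad H_t=4A_t\sigma_tX_t,\qquad W_t=W_{t-1}+U_t+H_t .$$
Let $Q=\frac1M\sum_i\tau_i$. When $K=0$, set all of these variables to zero. The label is
$$y=f_0+\delta\big(Q+\mathrm{clip}_{[-2B,2B]}(W_T)\big).$$

**Groups.** Since $|\cos|+|\sin|\ge1$, we can choose $\theta\in\{0,\pi/2\}$ with $\mathbb E_P|\cos(\pi f_0/(2\delta)+\theta)|\ge1/2$. Let $\omega\in\{\pm1\}$ be the sign of this cosine. The groups are:

- $\{K=e\}$ for each track $e$, and $\{K=e,\ \text{bit}=1\}$ for each visible bit of each block on that track;
- $\{K\ne0,\ \sigma_t=1\}$ and the two groups $\{K\ne0,\ \sigma_t\omega=\pm1\}$, for each $t$;
- the two groups $\{K\ne0,\ \tau_i=\pm1\}$, for each $i$.

There are at most $200\Lambda q_T$ of them.

**Two versions.** In the *plain* version, $f_0$ has law $P$ on $\{K=0\}$ as well. In the *ruler* version, $\gamma=1/4$ and $P$ is uniform on $[1/4,3/4]$. Given $K=0$, the value $f_0$ is then uniform on $\{0,1/m,\dots,1\}$, where $m=\lceil C/\delta\rceil$. We also add the group $\{K=0,\ f_0\in I\}$ for every subset $I$ of this grid. These extra groups rule out coarse discretizations.

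### 4.3 Analysis

With $U_{T+1}=0$ and $b=(t-1)C+e$, define
$$V_b=\mathbb I\{K=e\}(H_t+U_{t+1}),\qquad F_j=f_0+\delta\Big(U_1+\sum_{b\le j}V_b\Big).$$
Then $W_T=U_1+\sum_bV_b$. The term $V_b$ becomes affordable at capacity about $r_b$, and the loss minimizer stays close to one of the $F_j$.

**Lemma 4.3.** *Both versions have the following properties.*

1. *$|y-f_0|\le\gamma$ and $\mathbb E[y\mid f_0]=f_0$.*
2. *$\Pr[A_t=0\mid K=e]\le80/C$ for each track $e$, and $\|V_b\|=O(C^{-1/2})$.*
3. *Let $Z^*=4+\max_t|Z_t|$. Every partial sum of $U_1,H_1,U_2,H_2,\dots$ has absolute value at most $B+Z^*$. Also $\|(Z^*-B)_+\|=O(C^{-1/2})$.*
4. *If $N\ge M$, and either $j=0$ or $50r_j\le\kappa$, then $F_j\in f_0+\mathcal E(N,d)$.*

The proof uses martingale bounds and counts the groups on which each term depends.

**Lemma 4.4.** *Let $h\in\mathcal E(N,d)$. If $d<r_b$, then $\mathbb E[hV_b]=0$. If $N<\infty$, then*
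$$|\mathbb E[hV_b]|\le\sqrt{2N(2/3)^{r_b}}\;\|h\|\,\|V_b\| .$$

The proof shows that the constants in the triples eliminate every long path with high probability. No bound on the leaf values is needed.

For the next three lemmas, fix a budget with $N\ge M$ and $\kappa\le q_T$, and let $f\in f_0+\mathcal E(N,d)$. Let $j$ be the largest index with $50r_j\le\kappa$, or $0$ if there is none. Then
$$j\le(T-1)C,\qquad r_b>20\kappa\ \text{ for all } b\ge j+2. \tag{1}$$

**Lemma 4.5.** *If $\ell(f)\le\ell(F_j)+\delta^2/C$, then $\|f-F_j\|=O(\delta C^{-1/2})$.*

The reason is that only $V_{j+1}$ can be partly affordable, and it lives on a single track.

**Lemma 4.6.** *There is an absolute constant $\lambda>0$, independent of $C$, with the following property. Let $\tilde f=\psi(f)$ with $\psi:\mathbb R\to\mathbb R$ nondecreasing, and suppose $\|\tilde f-F_j\|_1\le\lambda\delta$. Then some group $g$ and some continuous $\phi:\mathbb R\to[-1,1]$ satisfy*
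$$\mathbb E[(y-\tilde f)\,g\,\phi(\tilde f)]\ge\delta/16 .$$

The test $\phi$ is a cosine of period $4\delta$. The keys prevent later levels from cancelling its correlation.

**Lemma 4.7.** *In the ruler version, every nondecreasing $\psi:\mathbb R\to[0,1]$ satisfies*
$$\|\psi(f)-F_j\|_1=O\big(\|f-F_j\|+\mathrm{MC}(\psi(f))+\delta C^{-1/2}\big).$$

The ruler groups force $\psi$ to be close to the identity on $\{K=0\}$. Monotonicity transfers this to the rest of the population.

**Theorem 4.8 (Loss Minimizers Are Not Multicalibrated).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$. Consider any one of these settings:*

- *(a) the free problem, with $k\le N\le\infty$ and $\alpha=c$;*
- *(b) the constrained problem, with any $N$ and $\alpha=c\sqrt{\log\log k/\log k}$;*
- *(c) the free problem, with any $N$ and $\alpha=c/\sqrt{\log^*k}$.*

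*There is a single instance with at most $k$ groups such that, for every budget in that setting with $\min\{d,\log N\}\le ck$, every $\alpha^2$-minimizer $f$, and every nondecreasing $\psi:\mathbb R\to[0,1]$,*
$$\mathrm{MC}(\psi(f))\ge\alpha .$$

*Proof.* We use the ruler version, and first derive two bounds that hold for any schedule.

Suppose $N\ge M$, $\kappa\le q_T$ and $\ell(f)\le\ell(F_j)+\delta^2/C$. If $\mathrm{MC}(\psi(f))\le\delta/C$, then Lemmas 4.5 and 4.7 give $\|\psi(f)-F_j\|_1=O(\delta C^{-1/2})$. For large $C$ this is at most $\lambda\delta$, so Lemma 4.6 gives error at least $\delta/16$, a contradiction. Hence
$$\mathrm{MC}(\psi(f))>\delta/C. \tag{2}$$
By Lemma 4.3(4), this applies to every $(\delta^2/C)$-minimizer of the free problem. It also applies to the constrained problem whenever $F_j$ is $[0,1]$-valued.

Suppose instead that $N<M$. Then some $\tau_i$ is tested by no split, so $\mathbb E[(y-\psi(f))\,\mathbb I\{K\ne0\}\,\tau_i]=\delta/(2M)$. A constant test on one of the two groups of $\tau_i$ gives
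$$\mathrm{MC}(\psi(f))\ge\delta/(4M). \tag{3}$$

Now fix $C$, so that $\delta=\Theta(T^{-1/2})$, and let $q^*=\lfloor k/(400\Lambda)\rfloor$.

For (a), take $T=1$ and $q_1=q^*$. Then $M\le k\le N$, and (2) applies.

For (b) and (c), take $q_1=10C$, so that $M$ is a constant. Extend the schedule with the ratios
$$\rho_{t+1}=\min\{2^{q_t},\ \bar\rho,\ \lfloor q^*/q_t\rfloor\}$$
for as long as this minimum is at least $\Lambda$. Here $\bar\rho=\lfloor(\log k)^{1/3}\rfloor$ in (b), and $\bar\rho=\infty$ in (c). The process ends with $q^*/\Lambda<q_T\le q^*$. The third term can attain the minimum only in the last extension.

In (c), this gives $T=O(\log^*k)$. In (b), all but $O(\log^*k)$ of the ratios equal $\bar\rho$, so $T=\Theta(\log k/\log\log k)$. In (b) we also have, for large $k$,
$$Z^*\le4+6\max\{\bar\rho,r_C\}\le\sqrt{CT}=B .$$
By Lemma 4.3(3), $|F_j-f_0|\le2B\delta=\gamma/2$, and $F_j=f_0$ on $\{K=0\}$. So every $F_j$ is $[0,1]$-valued.

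In all three cases, the ruler adds $2^{O(\sqrt T)}\le k/2$ groups to at most $k/2$ others, and $q_T=\Omega(k)$. The theorem follows from (2) and (3) when $c$ is small enough. ∎

The same theorem holds for binary labels. Replacing $y$ with a Bernoulli variable of mean $y$ shifts all losses equally and preserves $\mathrm{MC}$.

**Theorem 4.9 (Accurate Base Predictors Do Not Give Saturation).** *Take any setting of Theorem 4.8, any $\gamma\in(0,1/2]$, and any law $P$ on $[\gamma,1-\gamma]$. There is an instance with at most $k$ groups in which $f_0\sim P$, $\mathbb E[y\mid f_0]=f_0$ and $|y-f_0|\le\gamma$, and for which the following holds. At every budget covered by Theorem 4.8, every $(\gamma\alpha)^2$-minimizer $f$ satisfies*
$$\mathrm{MC}(f)\ge\gamma\alpha,\qquad\epsilon_{loss}(f)\ge(\gamma\alpha)^2 .$$

*Proof.* Use the plain version with the same schedules, and let $\psi$ be the identity. For $N\ge M$, apply Lemmas 4.5 and 4.6. For $N<M$, use the argument for (3). In either case, if $c$ is small enough, we obtain a group $g$ and a continuous $\phi$ with $|\phi|\le1$ and $\mathbb E[(y-f)g\phi(f)]\ge\gamma\alpha$.

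Adding $\gamma\alpha\,g\phi(f)$ to $f$ lowers the loss by at least $(\gamma\alpha)^2$. This update is an $L_2$ limit of linear combinations of the trees $g\,\mathbb I\{f\ge v\}$. ∎

**Remark 4.10.** Setting (a) of both theorems also covers the exact class of Jin et al. That class lies between $\mathcal E(\infty,1)$ and $\mathcal E(\infty,2)$. At depth two, the proof compares $f$ only with $F_0\in f_0+\mathcal E(\infty,1)$. Thus their output can have $\epsilon_{loss}=\Omega(\gamma^2)$, which matches the trivial bound $\epsilon_{loss}\le\ell(f_0)\le\gamma^2$. The range $d\le ck$ is also optimal up to $c$, because ensembles of depth $k+1$ approximate the conditional mean of $y$ given $f_0$ and all the groups.

## 5 Matching Upper Bounds

We show that a violation of multicalibration can be repaired within a larger budget. Both lemmas are proved in Appendix B. Throughout, $0<\alpha\le1/2$.

**Lemma 5.1.** *There is an integer $D=(1/\alpha)^{O(1)}$ with the following property. Let $f\in f_0+\mathcal E(N,d)$ be $[0,1]$-valued, with $N\ge2$. Suppose that no discretization of $f$ with at most $\lceil4/\alpha\rceil+1$ values has error at most $\alpha$. Then some $[0,1]$-valued $f'\in f_0+\mathcal E(N^D,Dd)$ has $\ell(f')\le\ell(f)-\alpha^2/8$.*

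The proof approximates the usual multicalibration update by a polynomial in $f$. This is the step that needs the range constraint.

**Lemma 5.2.** *Let $m=\lceil1/\alpha\rceil$, $m+3\le N<\infty$ and $f\in f_0+\mathcal E(N,\infty)$. Suppose that no discretization of $f$ with at most $m$ values has error at most $\alpha$. Then some $f'\in f_0+\mathcal E(2\cdot4^N,\infty)$ has $\ell(f')<\ell(f)-\alpha^2/16$.*

The proof writes the update as one tree that queries every split of $f$.

**Theorem 5.3 (Multicalibration without Loss Saturation).** *Every instance has:*

- *(a) an $\alpha$-good budget $(\infty,d)$ for the constrained problem, with $d\le(1/\alpha)^{O(1/\alpha^2)}$;*
- *(b) an $\alpha$-good budget $(N,\infty)$ for the constrained problem, with $\log N\le(1/\alpha)^{O(1/\alpha^2)}$;*
- *(c) an $\alpha$-good budget $(N,\infty)$ for the free problem, with $\log^*N=O(1/\alpha^2)$.*

*In each case, tolerance $\eta=\alpha^2/32$ and discretizations with $O(1/\alpha)$ values suffice.*

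*Proof.* Consider the depths $d_i=D^i$ for (a), and the sizes $N_i=2^{D^i}$ for (b). For (c), use $N_0=\lceil1/\alpha\rceil+3$ and $N_{i+1}=2\cdot4^{N_i}$.

Along each sequence, the optimal loss is nonincreasing and lies in $[0,1]$. So for some $i<\lceil32/\alpha^2\rceil$, it drops by at most $\alpha^2/32$ from step $i$ to step $i+1$. An $\eta$-minimizer at step $i$ is then within $\alpha^2/16$ of the optimum at step $i+1$. By Lemma 5.1 or Lemma 5.2, it has the required discretization. ∎

**Corollary 5.4.** *For all sufficiently small $\alpha$, the supremum over instances of the first $\alpha$-good depth or size is as given in Table 1.*

*Proof.* Theorem 5.3 gives the upper bounds. The unbounded entry follows from Theorem 4.8(a) as $k\to\infty$. The error in Theorem 4.8(b) exceeds $\alpha$ for some $k$ with $\log k=\Omega(\alpha^{-2}\log(1/\alpha))$. The error in Theorem 4.8(c) exceeds $\alpha$ for some $k$ with $\log^*k=\Omega(\alpha^{-2})$. On these instances, no depth up to $ck$ and no size up to $2^{ck}$ is $\alpha$-good. ∎

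## 6 Conclusion

In the worst case, the saturation assumption of Jin et al. cannot be removed by tuning the depth. Constraining the range of the predictor and then tuning does remove it, at depth $(1/\alpha)^{\Theta(1/\alpha^2)}$. This cost comes from insisting on a loss minimizer, since repeatedly splitting on a violated group already gives an $\alpha$-multicalibrated tree of depth $O(1/\alpha^2)$.

Our bounds are tight only up to the constants in the exponents and in the height of the tower. The hard instances have many groups, so they do not conflict with the saturation that Jin et al. observe on real data. We also treat only near-minimizers of the squared loss. Early-stopped boosting, and ensembles trained through a link function, would need separate arguments.

## A Omitted Proofs in Section 4

### Proof of Lemma 4.1

Let
$$\mathcal N=\{\pm3,\pm9,\dots,\pm(6\rho-3)\}\cup\{\pm1,\pm5,\pm7\}.$$
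Give $s\in\mathcal N$ probability $\nu(s)$ proportional to $1/\prod_{s'\ne s}|s-s'|$. This law is symmetric.

By Lagrange interpolation, $\sum_{s}p(s)/\prod_{s'\ne s}(s-s')=0$ whenever $\deg p\le|\mathcal N|-2=2\rho+4$. The denominators alternate in sign along $\mathcal N$. So does $\chi$, because consecutive nodes differ by 2 or 6. This proves the orthogonality.

For $s=6i-3>0$, the product of the distances to the other multiples of 3 in $\mathcal N$ is $6^{2\rho-1}(\rho+i-1)!\,(\rho-i)!$, which increases with $i$. Hence, for nodes $s\ge9$,
$$\nu(s)\le\frac{\nu(s)}{\nu(3)}\le\frac{8\cdot16\cdot40}{(s^2-1)(s^2-25)(s^2-49)}\le\frac{20480}{s^6}.$$
Therefore $\mathbb ES^4\le7^4+40960\sum_{i\ge2}(6i-3)^{-2}<3500<8^4$. ∎

### Proof of Lemma 4.2

For large $a$, the function $h-v$ is a linear combination of at most $n=\lfloor2^{0.3a}\rfloor$ subcube indicators. Indeed, if the depth is at most $a/20$, we use the at most $2^{0.29a}$ monomials of degree at most $a/20$. Otherwise we use the constant function and the at most $2\cdot2^{a/20}$ leaves.

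There are $3^{an}$ lists of $n$ subcubes. The positivity sets of an $n$-dimensional function space have VC dimension at most $n$. By the Sauer–Shelah lemma, each list therefore gives at most $(2^a+1)^n$ sets. In total there are at most $\exp(2an)$ sets $\{h>v\}$.

Choose $\mu_a$ uniformly subject to taking opposite values on complementary strings, so that it has mean zero. By Hoeffding's inequality, a fixed set violates the bound with probability at most $2\exp(-2^{a/2})$. A union bound finishes the proof. ∎

### Proof of Lemma 4.3

(1) and (2). We have $|y-f_0|\le\delta(1+2B)\le\gamma$. Given $K=e$ and $f_0$, the variables $Z_1,\dots,Z_T,\sigma_1X_1,\dots,\sigma_TX_T$ are independent and symmetric. So $W_t$ is a symmetric random walk with a symmetric stopping rule. Since $Q$ is also symmetric, $\mathbb E[y\mid f_0]=f_0$.

Each increment of the walk has variance at most $64+16=80$. Kolmogorov's inequality gives $\Pr[A_t=0\mid K=e]\le80T/B^2=80/C$. Also $\|V_b\|\le12/\sqrt{2C}$.

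(3) If the last nonzero term of a partial sum has level $t$, then $A_t=1$. The sum is then at most $|W_{t-1}|+|Z_t|+4\le B+Z^*$ in absolute value. Since $(x-B)_+\le x^2/B$ for $x\ge0$,
$$\mathbb E(Z^*-B)_+^2\le\sum_t\frac{\mathbb E(|Z_t|+4)^4}{B^2}\le\frac{12^4}{C}.$$

(4) Let $g,g',g''$ be the three groups of an entry $\xi_{il}$ on track $e$. Then
$$\mathbb I\{K=e\}\,\xi_{il}=2(g+g'+g'')-3\,\mathbb I\{K=e\}.$$
First-level blocks have one column and no key. So $U_1$ is a sum of at most $19r_C\le M/2$ trees of depth one.

Now let $b=(t-1)C+e$. Both $\mathbb I\{K=e\}H_t$ and $\mathbb I\{K=e\}A_{t+1}$ are determined by at most $1+t+19\sum_{b'\le b}r_{b'}\le21r_b$ groups. If $t<T$, then on this track $Z_{t+1}$ is a sum of fewer than $6\rho_{t+1}\le2^{r_b}$ terms $\mu_{r_b}(w)z_i$. Each of these terms is determined by $4r_b$ further groups.

Thus $V_b$ is a sum of at most $2^{r_b}$ trees of depth $25r_b$. For $j\ge1$, the sum $\sum_{b\le j}V_b$ has depth at most $25r_j\le d$ and size at most $2^{27r_j}\le N/2$. ∎

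### Proof of Lemma 4.4

We begin with two facts about a block with parameters $(\rho,a)$.

First, any set of fewer than $a$ entries of $\xi$ is independent of $S$. So $S$ is orthogonal to every function of such a set.

Second, $\chi(S)$ is orthogonal to every function $\Phi$ of fewer than $\rho a$ entries. Those entries include fewer than $\rho$ complete rows, so $\mathbb E[\Phi\mid z]$ depends on fewer than $\rho$ coordinates of $z$. By symmetrization, its average over all $z$ with sum $S$ is a polynomial in $S$ of degree less than $\rho$. Lemma 4.1 then applies.

Call $K$, $f_0$, the signs $\sigma,\tau$ and all the keys the *side variables*. Since $\chi$ is odd, $\mathbb I\{K=e\}H_t$ is the variable $\chi(S)$ of block $b$ times a function of the side variables and the other matrices. Likewise, $\mathbb I\{K=e\}U_{t+1}$ is the variable $S$ of block $b+C$ times such a function, and that block has $r_b$ columns. The two facts give:

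(∗) Given the side variables, $V_b$ is orthogonal to every function of fewer than $r_b$ matrix entries.

Condition on the side variables. Each split is now either constant or a test of one position of one triple. Call a leaf *wide* if its path tests the triples of at least $r_b$ different entries. Call it *blocked* if the permutations put a constant in a tested position and that constant contradicts the path.

Each tested triple blocks the leaf with probability at least $1/3$, independently of the others. Let $\mathcal B$ be the event that some wide leaf is not blocked. The nonconstant trees have at most $2N$ leaves in total, so $\mathcal B$ has conditional probability at most $2N(2/3)^{r_b}$. It is empty if $d<r_b$.

Outside $\mathcal B$, once the permutations are also fixed, $h$ is a sum of functions of fewer than $r_b$ entries each. By (∗), $\mathbb E[hV_b]=\mathbb E[hV_b\mathbb I_{\mathcal B}]$. Given the side variables, $\mathcal B$ and $V_b$ are independent, so
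$$\mathbb E[V_b^2\,\mathbb I_{\mathcal B}]\le2N(2/3)^{r_b}\|V_b\|^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Lemma 4.5

Write
$$y-F_j=\delta(R+R'),\qquad R=\sum_{b>j}V_b,\qquad R'=Q+\mathrm{clip}_{[-2B,2B]}(W_T)-W_T. \tag{4}$$
Since $\|Q\|\le M^{-1/2}$, Lemma 4.3(3) gives $\|R'\|=O(C^{-1/2})$.

By Lemma 4.3(4), $u=f-F_j$ lies in $\mathcal E(2N,d)$. Let $b\ge j+2$. By (1), either $d<r_b$ or $N\le2^{r_b/20}$. In both cases, Lemma 4.4 gives
$$|\mathbb E[uV_b]|\le2\cdot2^{-r_b/4}\|u\|\,\|V_b\| .$$
Sum these bounds, and apply Cauchy–Schwarz to $V_{j+1}$ and $R'$. This gives $|\mathbb E[u(y-F_j)]|=O(\delta C^{-1/2})\|u\|$. Finally,
$$\|u\|^2=\ell(f)-\ell(F_j)+2\,\mathbb E[u(y-F_j)]\le\delta^2/C+O(\delta C^{-1/2})\|u\|,$$
which implies the claim. ∎

### Proof of Lemma 4.6

**The test.** Write $j=(s-1)C+e_0$ with $0\le e_0<C$. On track $e$, put $p=s$ if $e>e_0$, and $p=s+1$ otherwise. By (1), $p\le T$. On that track,
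$$F_j=f_0+\delta(W_{p-1}+U_p),\qquad R=H_p+\sum_{i>p}(U_i+H_i).$$
Choose $t\in\{s,s+1\}$ such that $p=t$ on at least half of the tracks. Define
$$\zeta=\mathbb I\{K\ne0\}\,\sigma_t\,\omega,\qquad\phi(v)=\cos\Big(\frac{\pi v}{2\delta}-\frac{\pi t}2+\theta\Big).$$
Then $\zeta$ is the difference of two groups, and $|\phi'|\le2/\delta$.

We use the following observation twice. Fix a track and a level $i\ge2$, and condition on everything except the key $w$ of the corresponding block. Because $\chi$ is odd,
$$U_i+H_i=\mu_a(w)\,G, \tag{5}$$
where $a$ is the length of the key and $G$ does not depend on $w$.

**The correlation at $F_j$.** We compute $\mathbb E[R\zeta\phi(F_j)]$ on each track. Levels $i>p$ contribute zero by (5). If $p\ne t$, then $H_p$ also contributes zero, because $\sigma_p$ is independent of all the other factors.

Suppose $p=t$ and $A_t=1$. Then $W_{t-1}+U_t-t\equiv\sum_{i\le t}(Z_i-1)\pmod 4$. Since $\chi(Z_i)=(-1)^{(Z_i-1)/2}$, we get
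$$\phi(F_j)=X_t\cos\big(\pi f_0/(2\delta)+\theta\big).$$
So on the tracks with $p=t$, we have $H_t\zeta\phi(F_j)=4A_t|\cos(\pi f_0/(2\delta)+\theta)|$. These tracks have total probability at least $1/4$, and on each of them $A_t$ is independent of $f_0$. Hence
$$\mathbb E[R\zeta\phi(F_j)]\ge4\cdot\tfrac14\cdot(1-80/C)\cdot\tfrac12\ge\tfrac14. \tag{6}$$

It remains to replace $F_j$ with $\tilde f$. Let $\Delta=\tilde f-F_j$, and take $\lambda\le1$.

**Levels $s$ and $s+1$.** This part of $R$ has norm at most 24. Also $|\phi(\tilde f)-\phi(F_j)|\le\min\{2,2|\Delta|/\delta\}$, so $\|\phi(\tilde f)-\phi(F_j)\|^2\le4\lambda$. The contribution of these levels therefore changes by $O(\sqrt\lambda)$.

**Levels $i\ge s+2$.** These contribute zero to (6). Let $J=2^{q_{i-1}}$, and let $\Delta'$ be $\Delta$ clipped to $[-J\delta,J\delta]$. By Markov's inequality, $\Pr[\Delta\ne\Delta']\le1/J$. So replacing $\phi(\tilde f)$ with $\phi(F_j+\Delta')$ changes $\mathbb E[(U_i+H_i)\zeta\phi(\tilde f)]$ by $O(J^{-1/2})$. Moreover,
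$$\phi(F_j+\Delta')=\phi(F_j-J\delta)+\int_{-J\delta}^{J\delta}\phi'(F_j+v)\,\mathbb I\{\psi(f)>F_j+v\}\,dv .$$

Condition as in (5). Then $F_j$ and $\zeta$ are fixed, and $f$ is an ensemble of capacity at most $\kappa$ in the key bits. The key length is $a=r_b$ for some $b\ge sC+1\ge j+2$. So $a>20\kappa$ by (1), and also $a\ge1024\,q_{i-1}$.

Since $\psi$ is nondecreasing and there are finitely many keys, each event in the integral has the form $\{f>v'\}$. Lemma 4.2 gives
$$\big|\mathbb E_w[\mu_a(w)\phi(F_j+\Delta')]\big|\le4J\,2^{-a/4}\le4/J .$$
As $\mathbb E|G|\le12$, level $i$ contributes $O(2^{-q_{i-1}/2})$ in absolute value. The $q_i$ are distinct integers that are at least $10C$, so these contributions sum to $O(2^{-5C})$.

**Conclusion.** By (4), $y-\tilde f=\delta R+\delta R'-\Delta$. Therefore
$$\mathbb E[(y-\tilde f)\zeta\phi(\tilde f)]\ge\delta\big(\tfrac14-O(\sqrt\lambda)-O(C^{-1/2})\big)\ge\delta/8$$
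for small $\lambda$ and large $C$. One of the two groups that form $\zeta$, tested with $\phi$ or $-\phi$, attains $\delta/16$. ∎

### Proof of Lemma 4.7

Write $F=F_j$ and $\tilde f=\psi(f)$. On $\{K=0\}$ we have $y=F=f_0$, and every split is determined by $f_0$. So $f=f^\circ(f_0)$ there, for some function $f^\circ$ on the grid. For a uniform grid point $v$,
$$\mathbb E_v|f^\circ(v)-v|\le2\|f-F\|_1,\qquad\mathbb E_v|\psi(f^\circ(v))-v|\le4\,\mathrm{MC}(\tilde f). \tag{7}$$
The second bound uses constant tests on the two ruler groups where $\psi(f^\circ(v))-v$ is positive and negative. It controls $|\tilde f-F|$ on $\{K=0\}$.

Now condition on $K\ne0$. Then $F$ is $f_0$ plus an independent variable, so it has density at most 2. Fix $z>0$, and suppose that $\tilde f>F+3z+1/m$ and $F+2z\ge0$. Since $\tilde f\le1$, there is a least grid point $v\ge F+2z$. At least one of the following holds:
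$$f>F+z,\qquad f^\circ(v)<v-z,\qquad\psi(f^\circ(v))>v+z .$$
Otherwise $f\le F+z\le v-z\le f^\circ(v)$, and monotonicity would give $\tilde f\le v+z<F+3z+1/m$.

Each grid point is selected in this way with probability at most $2/m\le4/(m+1)$. Hence
$$\begin{aligned}\Pr[\tilde f-F>3z+1/m]\le{}&\Pr[F<-2z]+\Pr[f-F>z]\\&+4\Pr_v[|f^\circ(v)-v|>z]+4\Pr_v[|\psi(f^\circ(v))-v|>z].\end{aligned}$$
The lower tail has the symmetric bound, with $\Pr[F>1+2z]$ and $\Pr[F-f>z]$ as its first two terms.

Integrate both bounds over $z$ and apply (7). The remaining terms are $1/m\le\delta/C$ and the expected distance from $F$ to $[0,1]$. By Lemma 4.3(3), that distance is at most $\delta(Z^*-B)_+$, whose mean is $O(\delta C^{-1/2})$. ∎

## B Omitted Proofs in Section 5

### Proof of Lemma 5.1

**A Lipschitz violation.** Let $m=\lceil4/\alpha\rceil$, and cut $[0,1]$ at the points of a shifted grid with spacing $1/m$. By averaging over the shift, we may assume that $f$ lies within $\alpha/(16m)$ of a grid point with probability at most $\alpha/8$. Let $\tilde f$ be the midpoint of the cell that contains $f$, so that $|\tilde f-f|\le\alpha/8$.

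By hypothesis, some group $g$ and some test of $\tilde f$ have correlation greater than $\alpha$. View this test as a step function of $f$, and interpolate linearly across the windows around the grid points. This gives $\phi:\mathbb R\to[-1,1]$ with Lipschitz constant $L=16m/\alpha$ and
$$\mathbb E[(y-f)g\phi(f)]>\alpha-\alpha/8-2\cdot\alpha/8>\alpha/2 .$$
Put $\Psi(v)=\mathrm{clip}_{[0,1]}(v+\frac\alpha2\phi(v))$ and $f^+=(1-g)f+g\Psi(f)$. Clipping cannot increase the loss, so expanding the square gives $\ell(f^+)\le\ell(f)-\alpha^2/4$.

**A feasible approximation.** Let $\varepsilon=\alpha^2/96$. Jackson's theorem states that an $L'$-Lipschitz function on $[-1,2]$ is uniformly within $O(L'/n)$ of a polynomial of degree $n$. So we can choose an integer $n=O(L/\varepsilon)$ with $n\ge(L+1)/\varepsilon$, and a polynomial $p$ of degree at most $n$ with $|p-\Psi|\le\varepsilon$ on $[-1,2]$. Define
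$$\bar f_0=\lfloor nf_0\rfloor/n,\qquad\bar f=\bar f_0+(f-f_0),\qquad z=(1-g)\bar f+g\,p(\bar f),$$
$$f'=f_0-\bar f_0+3\varepsilon+(1-6\varepsilon)z .$$
Then $|z-f^+|\le2\varepsilon$. So $f'$ is within $3\varepsilon$ of $3\varepsilon+(1-6\varepsilon)f^+$, which lies in $[3\varepsilon,1-3\varepsilon]$. It follows that $f'$ is $[0,1]$-valued and $|f'-f^+|\le6\varepsilon$. Hence
$$\ell(f')\le\ell(f^+)+12\varepsilon\le\ell(f)-\alpha^2/8 .$$

**The budget.** The function $\bar f$ is a linear combination of at most $2N+n+1$ conjunctions of split outcomes, counting the empty conjunction. Each has length at most $\min\{d,N\}$. Expanding $p$ shows that $f'-f_0$ is a combination of at most $3(2N+n+1)^n$ conjunctions of length at most $n\min\{d,N\}+1$. A conjunction is a tree with one split per factor. So $f'-f_0\in\mathcal E(N^D,Dd)$ for some $D=O(n\log n)=(1/\alpha)^{O(1)}$. ∎

### Proof of Lemma 5.2

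Let $\tilde f$ round $f$ to the nearest point of $\{\frac1{2m},\frac3{2m},\dots,\frac{2m-1}{2m}\}$, with ties rounded up. By hypothesis, some $u_1=g\phi(\tilde f)$ has $\mathbb E[(y-\tilde f)u_1]>\alpha$.

Let $u_2=\mathbb I\{f<0\}-\mathbb I\{f\ge1\}$. Since $y\in[0,1]$, we have $|f-\tilde f|\le\frac1{2m}+(y-f)u_2$. Therefore
$$\alpha<\mathbb E[(y-f)u_1]+\mathbb E[(y-f)u_2]+\alpha/2 .$$
So some $u\in\{u_1,u_2\}$ has $\mathbb E[(y-f)u]>\alpha/4$. Then $f'=f+\frac\alpha4u$ satisfies $\ell(f')<\ell(f)-\alpha^2/16$.

Once $g$ and the at most $N$ splits of $f-f_0$ have been evaluated, $u$ is a right-continuous step function of $f_0$ with at most $\max\{m,3\}$ pieces. So $u$ is a single tree with at most $\max\{m,3\}\,2^{N+1}\le4^N$ leaves. Hence $f'-f_0$ has size at most $N+4^N\le2\cdot4^N$. ∎
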